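# A Sharp exp(√T) Law for Shooting Sensitivities in the Optimal Detumbling of an Axially Symmetric Rigid Body with Unequal Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum effort maneuvers that stop a free, axially symmetric, nonspherical rigid body at a prescribed attitude in a long time $T$ are studied. The body has three principal axis torques, with unequal gains on the two transverse axes. It is discretized by a Lie group variational integrator with a small step. Perturbations of the uncontrolled motion grow at most linearly. Nevertheless, if the initial angular momentum lies in an explicit open cone, the sensitivity of the necessary conditions reaches $\exp(c\sqrt T)$ along every global minimizer. So does the determinant of the shooting Jacobian, for all but an exponentially small fraction of such boundary data with terminal momentum at most $T^{-1/2}$. The order is sharp. The sensitivity is at most $\exp(C\sqrt T)$ for every nonzero initial momentum, and it is $\exp(o(\sqrt T))$ outside the cone and off the symmetry axis. The constant in the exponent is determined for one maneuver.

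## 1 Introduction

The conditioning of the shooting method for optimal attitude control is studied. A tumbling rigid body is to be stopped at a given attitude in time $T$, with the least squared $l_2$ norm of the control. The question is how strongly the necessary conditions amplify a perturbation when $T$ is large.

A shooting method based on a Lie group variational integrator is developed by Lee, Leok and McClamroch [1], and it converges to machine precision in their examples. This is attributed in [1], and again in [2], to the neutral stability of the attitude dynamics and of the adjoint system, which the integrator retains. The explanation suggests that the sensitivities should grow at most polynomially in $T$ whenever the dynamics is neutrally stable.

The instability of single shooting in the presence of growing modes is classical [3]. Such modes are obtained in turnpike theory from a hyperbolic equilibrium of the necessary conditions, with a rate independent of $T$ [4]. Polynomial modes in linear quadratic problems that lose hyperbolicity are described in [5]. A singularity of the attitude sensitivities caused by symmetry is treated in [6]. Averaging is applied to the optimal braking of rigid bodies in [7]. The work closest to the present mechanism is [8], where the effect of resonance crossings on the multipliers of a time optimal problem is examined numerically. We are not aware of an earlier superpolynomial lower bound along global minimizers of a minimum effort problem with neutrally stable dynamics.

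This paper finds the order of growth for a free, axially symmetric, nonspherical body with unequal transverse actuator gains. The estimates hold for large $T$, uniformly in all small step sizes.

- For every nonzero initial momentum, the sensitivity along a global minimizer is at most $\exp(C\sqrt T)$ (Theorem 2).
- In an explicit open cone of initial momenta it is at least $\exp(c\sqrt T)$, whatever the two attitudes are. The same bound holds for the determinant of the shooting Jacobian for most targets near rest (Theorem 3).
- Outside this cone and off the symmetry axis, the sensitivity is $\exp(o(\sqrt T))$ (Theorem 4).
- For one principal axis maneuver, the logarithm of the norm of the shooting Jacobian is found up to $O(\log T)$ (Theorem 5).

The instability is produced by the optimization. In the cone, it pays to halt the precession and to hold the angular momentum along the stronger transverse actuator. This resonant state is a saddle of the necessary conditions, with a rate of order $T^{-1/2}$, and the minimizer stays near it for a time of order $T$. The square root scaling at a resonance is familiar from perturbation theory [9].

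Section 2 gives the model and the necessary conditions. The global minimizers are described in Section 3, and their sensitivities are estimated in Section 4. Section 5 contains the explicit maneuver and the numerical consequences.

## 2 Discrete Optimal Control of an Axially Symmetric Rigid Body

We specialize the problem of [1], and we split its necessary conditions into two Hamiltonian flows.

### 2.1 Rigid body model

The potential is zero, and
$$J=\mathrm{diag}[J_1,J_1,J_3],\qquad a=\frac1{J_3}-\frac1{J_1}\ne0,\qquad B=\mathrm{diag}[b_1,b_2,b_3],$$
where $b_1>b_2>0$ and $b_3>0$. Put
$$b_\pm=\sqrt{(b_1^2\pm b_2^2)/2},\qquad g(\varphi)=b_1^2\cos^2\varphi+b_2^2\sin^2\varphi=b_+^2+b_-^2\cos2\varphi .$$
With $S(x)y=x\times y$ and $J_d=\frac12\mathrm{tr}[J]I-J$, the integrator of [1] is
$$hS(\Pi_k)=F_kJ_d-J_dF_k^T,\qquad R_{k+1}=R_kF_k,\qquad \Pi_{k+1}=F_k^T\Pi_k+hBu_{k+1}.\tag{1}$$
For $u=0$ this is the Moser–Veselov map [10]. We take the solution $F_k\in\mathrm{SO}(3)$ near the identity. It is analytic for $h\|\Pi_k\|\le\varrho$, where $\varrho>0$ depends on $J$, and trajectories are required to satisfy this bound. Write
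$$\Pi=(w\cos\psi,\,w\sin\psi,\,z),\qquad \Pi^\perp=we^{i\psi},\qquad r=\|\Pi\|,\qquad \mu=R\Pi,\qquad t_k=kh .$$

Let $(f_0,f)$ be the unit quaternion of $F$, and let $f^\perp=f_1+if_2$. As in [11], the implicit equation becomes $h\Pi=2(f_0Jf+f\times Jf)$. Define $D>0$ and $\beta$ by $De^{ih\beta/2}=J_1f_0+i(J_1-J_3)f_3$. Then
$$hz=2J_3f_0f_3,\qquad h\Pi^\perp=2De^{ih\beta/2}f^\perp .$$
The product of $(f_0,f)$ and $(\cos\frac{h\beta}2,-\sin\frac{h\beta}2\,e_3)$ therefore has vector part $h\Pi/(2D)$. Hence
$$F=e^{h\alpha S(\Pi)}e^{h\beta S(e_3)},\qquad \sin\frac{h\alpha r}2=\frac{hr}{2D},\qquad \tan\frac{h\beta}2=\frac{ahz}{2f_0^2}.\tag{2}$$
The unit length condition determines $f_0$ as an analytic function of $(h^2r^2,h^2z^2)$. Thus $\alpha$ and $\beta/z$ are analytic functions of the same arguments, with values $1/J_1$ and $a$ at the origin. At $z=0$, the value of $\beta/z$ is
$$a_h(r)=\frac{2a}{1+\sqrt{1-h^2r^2/J_1^2}}.$$

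Without control, $r,z,\mu$ are constant and $R_k=e^{t_k\alpha S(\mu)}R_0e^{t_k\beta S(e_3)}$. Consequently, *the discrete dynamics is neutrally stable*: on bounded sets of momenta, its transition matrices and their inverses are $O(1+t_k)$.

### 2.2 Problem formulation

Let $T=Nh$ and $\kappa=T^{-1/2}$. Fix a compact set $K\subset\mathbb R^3\setminus\{0\}$. The problem is
$$\begin{gathered}\text{given: } R_0,R^d\in \mathrm{SO}(3),\quad \Pi_0\in K,\quad \|\Pi^d\|\le\kappa,\\ \min\ \mathcal J=\frac h2\sum_{k=1}^N\|u_k\|^2\quad\text{subject to (1) and } (R_N,\Pi_N)=(R^d,\Pi^d).\end{gathered}\tag{3}$$
Stopping the body is the case $\Pi^d=0$.

**Convention.** All statements are for $0<h\le h_0$ and $T\ge T_0$. Unless noted, the positive constants $h_0,T_0,c,C$ and those in $O(\cdot)$ depend only on $J,B,K$.

Section 3.2 gives a feasible trajectory with $\mathcal J\le C/T$. Every trajectory with this cost has $h\sum\|u_k\|\le C$, and so $r_k\le C$. Global minimizers therefore exist, and the bound $h\|\Pi_k\|\le\varrho$ is inactive along them.

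### 2.3 Necessary conditions and sensitivity derivatives

Attitude variations are written as $\delta R=RS(\zeta)$. Let $(q_k,l_k)$ be the multipliers dual to $(\zeta_k,\delta\Pi_k)$. They are transported by the inverse transpose of the derivative of the uncontrolled map, and $u_k=-Bl_k$. Define
$$\Omega=\alpha\Pi+\beta e_3,\qquad p=Rq,\qquad \sigma=q\cdot\Pi=p\cdot\mu,\qquad m=q_3+l\cdot(\Pi\times e_3).$$
By (2), one step of the necessary conditions has two parts. The first is a *drift*, the flow for time $h$ of $H_0=\alpha\sigma+\beta m$:
$$\dot R=RS(\Omega),\quad \dot\Pi=\beta\,\Pi\times e_3,\quad \dot q=q\times\Omega,\quad \dot l=-\alpha q+\beta\,l\times e_3-\sigma\nabla\alpha-m\nabla\beta .\tag{4}$$
The gradients are with respect to $\Pi$. The drift conserves $\mu,z,p,m$.

The second part is an *impulse*, the flow for time $h$ of $H_1=-\frac12\|Bl\|^2$. It fixes $R,q,l$, and it produces the increments
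$$\Delta\Pi=-hB^2l,\qquad \Delta\mu=-hRB^2l,\qquad \Delta m=2hb_-^2l_1l_2 .\tag{5}$$
Both parts preserve the Liouville measure $dR\,d\Pi\,dq\,dl$.

An abnormal multiplier would have $l_k=0$ for $k\ge1$. Then (4) gives $(J^{-1}+O(h))q_k=0$, so the multiplier vanishes. Every minimizer therefore satisfies (4) and (5), with unique multipliers.

Let $\Phi(k,j)\in\mathbb R^{12\times12}$ be the transition matrix of the variations $(\zeta,\delta\Pi,\delta q,\delta l)$ from step $j$ to step $k$. The *sensitivity* and the *shooting Jacobian* are
$$\mathcal S=\max_{0\le j\le k\le N}\|\Phi(k,j)\|,\qquad \Phi_{12}=\frac{\partial(\zeta_N,\delta\Pi_N)}{\partial(q_0,l_0)} .$$
The multiplier $\lambda_k$ of [1] is $(q_{k+1},l_{k+1})$. The matrix called $\Phi_{12}$ there differs from ours by a factor $I+O(h)$, which affects none of the estimates.

## 3 Structure of the Optimal Maneuvers

We find the minimum cost up to $O(\kappa^3)$. This accuracy locates all global minimizers and bounds their multipliers. The symmetry $\mathrm{diag}[1,-1,-1]$ allows us to assume $z_0\ge0$.

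### 3.1 Precession phase

Define the cone
$$\mathcal W=\{\Pi:\ b_-b_3\,w>b_+^2|z|\}$$
and the number
$$d=\max\{\nu w_0+\chi|z_0|:\ b_+^2\nu^2+b_3^2\chi^2=1,\ \ 0\le\nu\le1/b_1,\ \ \chi\ge0\}.$$
From now on $(\nu,\chi)$ is the maximizing pair. It is given by
$$(\nu,\chi)=\Big(\frac1{b_1},\frac{b_-}{b_1b_3}\Big)\ \text{ if }\Pi_0\in\mathcal W,\qquad (\nu,\chi)=\Big(\frac{w_0}{b_+^2d},\frac{z_0}{b_3^2d}\Big)\ \text{ otherwise}.$$
In both cases $d,\chi\ge c$. The number $\tau=z_0/(b_3^2\chi d)$ is less than one in $\mathcal W$ and equal to one outside, and
$$w_0-b_+^2\nu d\,\tau=b_1d(1-\tau).\tag{6}$$

Along a trajectory, let $\varphi_0=\psi_0$ (arbitrary if $w_0=0$), $\varphi_{k+1}=\varphi_k-h\beta_k$, and $y_k=e^{-i\varphi_k}\Pi_k^\perp$. Then $y_0=w_0$ and
$$y_k-y_{k-1}=he^{-i\varphi_k}(b_1u_{k,1}+ib_2u_{k,2}),\qquad z_k-z_{k-1}=hb_3u_{k,3}.\tag{7}$$

If $z_k\neq0$, we have
$$he^{2i\varphi_{k+1}}=\frac{h}{1-e^{2ih\beta_k}}\,(e^{2i\varphi_{k+1}}-e^{2i\varphi_k}).$$
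The fraction is $1/z_k$ times a function of $(r_k^2,z_k)$ that is bounded together with its derivatives. Suppose that $h\sum\|u_k\|\le C$ and that $|z_k|\ge\delta$ for $j\le k<j'$. Summation by parts gives
$$\Big|h\sum_{j<k\le j'}e^{2i\varphi_k}\Big|\le\frac C\delta+C\sum_{j<k<j'}\Big|\frac1{z_k}-\frac1{z_{k-1}}\Big|.\tag{8}$$

For $M\ge1$, let $k_*$ be the first index with $z_k\le M\kappa$, and let $t_*=hk_*$. Define
$$v_k=\big(b_1\nu\cos\varphi_k,\ \ b_2\nu\sin\varphi_k,\ \ b_3\chi\,\mathbf 1_{k\le k_*}\big).$$
Thus $\|v_k\|^2=1+\nu^2b_-^2\cos2\varphi_k$ for $k\le k_*$, and $\|v_k\|^2=\nu^2g(\varphi_k)\le1$ afterwards. We also use the identity
$$e^{-i\varphi}(b_1^2\cos\varphi+ib_2^2\sin\varphi)=b_+^2+b_-^2e^{-2i\varphi}.\tag{9}$$

### 3.2 A comparison maneuver

Let $L=h\lceil1/(h\kappa)\rceil$, $T^\circ=T-11L$ and $M=1$. Apply $u_k=-(d/T^\circ)v_k$ up to step $k_*$. Then $z$ decreases at a constant rate, and $0\le\tau T^\circ-t_*\le CL$. The right side of (8) is $O(L)$. This stage costs $d^2t_*/(2T^2)+O(\kappa^3)$, and by (6), (7) and (9) it ends with $w=b_1d(1-\tau)+O(\kappa)$.

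A *pulse* is a torque $A\kappa^2e_i$ for time $L$, followed by the opposite torque for time $L$. Starting from $z=0$, a pulse about $e_3$ preserves $w$, restores $z=0$, and changes $\psi$. Starting from rest, a pulse turns the body about $e_i$ and returns it to rest. In either case the angle is continuous in $A$, vanishes at $A=0$, and has magnitude at least $c|A|$. Every angle modulo $2\pi$ is therefore obtained with bounded $A$, at cost $O(\kappa^3)$.

The maneuver is completed in five stages.

1. A constant torque about $e_3$ removes $z$ in time $L$.
2. A pulse brings $\Pi$ to $we_1$.
3. A constant torque about $e_1$ stops the body in time $T'=T^\circ-t_*+L$.
4. Pulses about $e_3,e_1,e_3$ produce any desired attitude.
5. The momentum is increased linearly to $\Pi^d$ in time $L$, with torque $O(\kappa^2)$.

The last stage multiplies the attitude on the right by a known rotation, which is compensated in stage 4. The total time is $T$. Since $w\le b_1dT'/T+C\kappa$ and $T'\ge L$, stage 3 costs
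$$\frac{w^2}{2b_1^2T'}\le\frac{d^2T'}{2T^2}+C\kappa^3 .$$
The other four stages cost $O(\kappa^3)$. Hence
$$\min\mathcal J\le \frac{d^2}{2T}+C\kappa^3.\tag{10}$$

### 3.3 Global minimizers

Consider any global minimizer. One step changes $z$ by at most $b_3\sqrt{2h\mathcal J}\le C\kappa$, so $|z_{k_*}|\le M\kappa$ if $M$ is large. Define the nonnegative quantities
$$E_1=h\sum_{k=1}^N\Big\|u_k+\frac dTv_k\Big\|^2,\qquad E_2=\frac{d^2}{T^2}\,h\sum_{k>k_*}\big(1-\nu^2g(\varphi_k)\big).$$
By (7),
$$-h\sum u_k\cdot v_k=\nu(w_0-\mathrm{Re}\,y_N)+\chi(z_0-z_{k_*})=d+O(M\kappa).$$
Expanding the square yields
$$E_1+E_2=2\mathcal J-\frac{d^2}T+O(M\kappa^3)+\frac{d^2\nu^2b_-^2}{T^2}\,h\sum_{k\le k_*}\cos2\varphi_k .\tag{11}$$

The last sum is controlled by $E_1$. The inequality $\max(x,0)\le(x+A)^2/(4A)$, with $A=db_3\chi/T$, shows that the positive increments of $z$ before $k_*$ add up to at most $CTE_1$. The total variation of $1/z_k$ for $k<k_*$ is thus at most $(M\kappa)^{-1}+CTE_1(M\kappa)^{-2}$. By (8),
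$$\Big|h\sum_{0<k\le j}e^{2i\varphi_k}\Big|\le\frac C\kappa+\frac{CT^2E_1}{M^2}\qquad(j\le k_*),\tag{12}$$
where $C$ does not depend on $M$. Fix $M$ so large that the last term of (11) is at most $C\kappa^3+E_1/2$ in magnitude. Combining (10) and (11) gives the following.

**Theorem 1.** *The minimum in (3) is $d^2/(2T)+O(T^{-3/2})$, and every global minimizer satisfies $E_1+E_2\le C\kappa^3$.*

In particular, $h\sum\|u_k+dv_k/T\|\le\sqrt{TE_1}\le C\kappa^{1/2}$. For $k\le k_*$, equations (7), (9) and (12) give
$$z_k=z_0-b_3^2\chi d\frac{t_k}T+O(\kappa^{1/2}),\qquad y_k=w_0-b_+^2\nu d\frac{t_k}T+O(\kappa^{1/2}),\qquad \frac{t_*}T=\tau+O(\kappa^{1/2}).\tag{13}$$
If $\Pi_0\in\mathcal W$, then $1-\nu^2g=2(b_-/b_1)^2\sin^2\varphi$. The bound on $E_2$ implies $h\sum_{k>k_*}|\sin\varphi_k|\le CT\kappa^{1/2}$. Summing (7) backward from $y_N=O(\kappa)$, we obtain
$$y_k=b_1d(1-t_k/T)+O(\kappa^{1/2})\qquad(k\ge k_*,\ \Pi_0\in\mathcal W).\tag{14}$$

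### 3.4 Multipliers

By Theorem 1, $h\sum\|l_k\|^2\le C\kappa^3$ on every interval of duration $L$. Any subinterval occupying a fixed fraction of it therefore contains a grid time with $\|l_k\|\le C\kappa^2$. During the drift that starts at $t_k$, we have $\|l\|\le C(\|l_k\|+h\|p\|)$.

We first bound the constant vector $p$. On $[T-L,T]$ we have $r\le C\kappa$, and (4) gives
$$\dot q=O(\kappa\|p\|),\qquad \dot l=-J^{-1}q+O(\kappa\|p\|+\kappa\|l\|).$$
If $p\ne0$, put $e=q_N/\|p\|$. On $[T-\epsilon L,T]$, with a fixed small $\epsilon$, it follows that $e\cdot\dot l\le-c\|p\|+C\kappa\|l\|$. Choose grid times with $\|l_k\|\le C\kappa^2$ in the first and last thirds of this interval, and integrate between them. The result is $cL\|p\|\le C\kappa^2+C\|p\|$. Hence $\|p\|\le C\kappa^3$.

By (5), $m$ varies by $O(\kappa^3)$ on any interval of duration $L$. By (4), $\dot l_3=-(a+O(h^2))m+O(\kappa^3)$. The same choice of two grid times gives $|m|\le C\kappa^3$. Then (4) shows that $\|l\|$ changes at the rate $O(\kappa^3)$. Thus *along every global minimizer, at all times,*
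$$\|p\|\le C\kappa^3,\qquad |m|\le C\kappa^3,\qquad \|l\|\le C\kappa^2 .\tag{15}$$

## 4 Growth of the Sensitivity Derivatives

The upper bound follows from (15) and a weighted norm. The other estimates use coordinates adapted to the free motion.

### 4.1 Upper bound

Let $\eta=R\zeta$, and measure a variation by
$$\mathcal N=\|\eta\|+\kappa^{-1}(\|\delta\mu\|+|\delta z|)+\kappa^{-2}\|\delta l\|+\kappa^{-3}(|\delta m|+\|\delta p\|).$$
This lies between $c$ and $C\kappa^{-3}$ times the norm of $(\zeta,\delta\Pi,\delta q,\delta l)$. By (15),
$$\delta\Pi=R^T(\delta\mu-\eta\times\mu)=O(\mathcal N),\qquad \delta q=R^T(\delta p-\eta\times p)=O(\kappa^3\mathcal N),\qquad\delta\sigma=O(\kappa^3\mathcal N).$$
Since $\alpha$ and $\beta$ depend only on $\|\mu\|^2$ and $z$, their variations are $O(\kappa\mathcal N)$.

During a drift, $\delta\mu,\delta z,\delta m,\delta p$ are constant, and
$$\dot\eta=\alpha\mu\times\eta+\delta(\alpha\mu)+\delta\beta\,Re_3,\qquad \delta\dot l=\beta\,\delta l\times e_3+O(\kappa^3\mathcal N).$$
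The cross products do not change lengths, so $\dot{\mathcal N}\le C\kappa\mathcal N$. An impulse changes $\delta\mu$ and $\delta z$ by $O(h\kappa^2\mathcal N)$, and it changes $\delta m$ by $O(h\kappa^4\mathcal N)$. Therefore $\mathcal N_{k+1}\le(1+Ch\kappa)\mathcal N_k$.

**Theorem 2.** *Along every global minimizer of (3),*
$$\|\Phi(k,j)\|\le CT^{3/2}\exp\big(C(t_k-t_j)/\sqrt T\big)\qquad(j\le k).$$
*In particular, $\|\Phi_{12}\|\le\mathcal S\le e^{C\sqrt T}$.*

### 4.2 Scaled coordinates

Suppose $w\ge c$, and let $n=\mu/r$. Cover the sphere by finitely many overlapping coordinate discs. On each, choose a smooth $Q(n)\in \mathrm{SO}(3)$ with $Q(n)e_3=n$. The formula
$$R=Q(n)\,e^{\theta S(e_3)}e^{-\vartheta S(e_2)}e^{-\psi S(e_3)},\qquad \cos\vartheta=z/r,$$
defines coordinates $(r,z,\theta,\psi,n)$, a variant of the Andoyer variables [9]. The drift of the state is $\dot\theta=\alpha r$, $\dot\psi=-\beta$. By (15), $n$ moves at the rate $O(1/T)$, so a single disc serves for a time $cT$.

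Write the multiplier as the covector
$$\kappa^2(V\,dr+Y\,dz)+\kappa^3(\Theta\,d\theta+X\,d\psi+P\cdot dn).$$
The coordinate vector fields of $\theta$ and $n$ leave $\Pi$ fixed, so $\kappa^3\Theta$ and $\kappa^3P$ are $O(\|p\|)$. The field of $\psi$ gives $\kappa^3X=-m$. Moreover,
$$l=\kappa^2(V\Pi/r+Ye_3)+\kappa^3\ell,\tag{16}$$
where $\ell$ is linear in $(\Theta,X,P)$ with smooth coefficients. By (15), all of $V,Y,\Theta,X,P$ are bounded along a minimizer. We set $Z=z/\kappa$.

### 4.3 Lower bound inside the cone

Assume $K\subset\mathcal W$, so that $1-\tau\ge c$. By (13) and (14), the first half of $[t_*,T]$ has duration at least $cT$. On it, $w\ge c$ and $\psi=\varphi+O(\kappa^{1/2})$.

*A long resonant arc.* Let $\epsilon>0$ be small. The constants below do not depend on $\epsilon$ until it is fixed. Consider the windows $[jL,(j+1)L]$ contained in this half. Call a window good if it contributes at most $\epsilon^3\kappa^3$ to $E_1+E_2$. By Theorem 1, at most $C\epsilon^{-3}$ windows are not good. There is thus a run of consecutive good windows of duration at least $c\epsilon^3T$.

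On a good window the mean of $\sin^2\varphi$ is $O(\epsilon^3)$, so the mean of $\cos2\varphi$ is at least $1/2$. The total variation of $z$ is $O(\kappa)$. If the minimum of $|z|$ is $A\kappa>0$, then (8) gives $L/2\le CL(A^{-1}+A^{-2})$. Hence $|Z|\le C$ on the window.

It follows from (4) and (15) that the functions
$$\sin\varphi\qquad\text{and}\qquad Tl-(d/b_1)(\cos\varphi,\sin\varphi,0)$$
have Lipschitz constants $O(\kappa)$ there. Their mean squares are $O(\epsilon^3)$, so both are $O(\epsilon)$ throughout the window. By (16), $V=d/b_1+O(\epsilon)$.

Consequently, starting at a multiple of $L$, the extremal spends a time $c\epsilon^3T$ in a box
$$\begin{gathered}|\psi-\psi_*|\le C\epsilon,\qquad|V-V_*|\le C\epsilon,\qquad c\le r\le C,\\ |Z|,|Y|,|X|,|\Theta|,\|P\|\le C,\qquad n\text{ in one disc},\qquad\theta\in\mathbb R .\end{gathered}\tag{17}$$
Here $\psi_*\in\{0,\pi\}$, and $V_*$ belongs to a finite $\epsilon$-net of the values of $d/b_1$ on $K$. These boxes are convex, and their number does not depend on $T$ or $h$.

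*Expansion.* Order the coordinates as
$$(\psi,Z,Y,X;\ \kappa^{-2/3}r,\ V,\ \kappa^{2/3}\theta,\ \kappa^{-1/6}\Theta,\ n,\ P).\tag{18}$$
It is shown in the Appendix that, at every point of (17), the derivative of one step is
$$I+h\kappa\Big(\mathrm{diag}[\mathcal M(a,V_*),0]+O(\epsilon+h^2+\kappa^{1/6})\Big),\tag{19}$$
where
$$\mathcal M(a,V)=\begin{bmatrix}0&-a&0&0\\0&0&-b_3^2&0\\0&0&0&a\\-2b_-^2V^2&0&0&0\end{bmatrix}.$$
The eigenvalues of $\mathcal M$ are
$$\gamma(\pm1\pm i),\qquad \gamma=\gamma(a,V)=\big(|a|b_3b_-V/\sqrt2\big)^{1/2}.\tag{20}$$

We use the standard invariant cone argument [12]. Put $\mathcal M$ in real Jordan form. Let $\xi_u\in\mathbb R^2$ be the unstable coordinates, and let $\xi_c\in\mathbb R^{10}$ be all the others. Fix $\epsilon$, and then $h_0$ and $T_0$, so that the error matrix in (19) has norm at most $\gamma/10$ in these coordinates. If a variation satisfies $\|\xi_c\|\le\|\xi_u\|$, its image satisfies
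$$\|\xi_u^+\|\ge(1+h\kappa\gamma/2)\|\xi_u\|,\qquad \|\xi_c^+\|\le(1+h\kappa\gamma/5)\|\xi_u\|.\tag{21}$$
The condition is preserved, and over the resonant arc the variation grows by $e^{c\sqrt T}$. Returning to the original coordinates costs only a power of $T$. Hence $\mathcal S\ge e^{c\sqrt T}$.

*The shooting Jacobian.* The rest of the maneuver could conceivably cancel this growth in $\Phi_{12}$. Preservation of volume shows that this is rare.

Since a box is convex, (21) also holds for the difference of two orbits that remain in it. Suppose that both remain for the duration of the resonant arc, and that they start with the same $\xi_c$. Since $\xi_u$ is bounded on the box, their initial values of $\xi_u$ differ by at most $Ce^{-c\sqrt T}$. By Fubini's theorem, with $\theta$ taken modulo $2\pi$, the points that remain so long have Liouville measure at most $Ce^{-c\sqrt T}$.

Pull these sets back to time zero, and take the union over the boxes and the $O(\sqrt T)$ starting times. We obtain a set $\mathcal Z$ of measure at most $e^{-2c_1\sqrt T}$, with $c_1>0$. It contains the initial point $(R_0,\Pi_0,q_0,l_0)$ of every global minimizer of (3).

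The map from this initial point to the boundary data $(R_0,\Pi_0,R_N,\Pi_N)$ has Jacobian $|\det\Phi_{12}|$. By the area formula, the part of $\mathcal Z$ where $|\det\Phi_{12}|\le e^{c_1\sqrt T}$ has an image of measure at most $e^{-c_1\sqrt T}$. This proves the main result.

**Theorem 3.** *Let $K\subset\mathcal W$ be compact.*

*(i) For all boundary data in (3), every global minimizer satisfies $\mathcal S\ge e^{c\sqrt T}$.*

*(ii) Outside a set of these boundary data of measure at most $e^{-c\sqrt T}$, every global minimizer satisfies $\|\Phi_{12}\|^6\ge|\det\Phi_{12}|\ge e^{c\sqrt T}$.*

The boundary data in (3) have measure proportional to $T^{-3/2}\,\mathrm{vol}\,K$. If $K$ has positive volume, the exceptional fraction is therefore exponentially small in $\sqrt T$.

### 4.4 Growth outside the cone

Assume that $K$ meets neither $\mathcal W$ nor the symmetry axis, and fix $\epsilon>0$. By (13), $w,z\ge c\epsilon$ on $[0,(1-\epsilon)T]$ for large $T$. In this subsection the constants in $O(\cdot)$ may depend on $\epsilon$.

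Arrange the coordinates in four groups,
$$(\Theta,X,P),\qquad(V,Y),\qquad(r/\kappa,Z),\qquad(\theta,\psi,n).$$
By the Appendix, the derivative of step $k$ is
$$I+h\kappa\big(U_k+\mathrm{Re}(G_ke^{2i\psi_{k+1}})+O(\kappa)\big).\tag{22}$$
Here $U_k$ is bounded, maps each group into the next, and annihilates the last group. The matrix $G_k$ is bounded, and it changes by $O(h\kappa)$ per step.

Consider a block of steps of duration $\Delta\in[\kappa^{-1/2},2\kappa^{-1/2}]$. On it, $G_k$ and $\psi_k-\varphi_k$ vary by $O(\kappa\Delta)$. By (8), $h\sum G_ke^{2i\psi_{k+1}}=O(1)$. The product of the matrices (22) over the block is therefore
$$I+h\kappa\sum U_k+O(\kappa).$$
Give the four groups fixed weights for which $\|U_k\|\le\epsilon$. For large $T$, the product has norm at most $1+2\epsilon\kappa\Delta$.

There are $O(1)$ changes of disc and incomplete blocks, and each costs at most a power of $T$. Applying Theorem 2 on the last $\epsilon T$ of the maneuver gives
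$$\log\mathcal S\le C\epsilon\sqrt T+O(\log T),$$
with $C$ independent of $\epsilon$. Since $\epsilon$ is arbitrary, we obtain the following.

**Theorem 4.** *If $K$ meets neither $\mathcal W$ nor the symmetry axis, then $\log\mathcal S=o(\sqrt T)$ as $T\to\infty$, uniformly over $h\le h_0$ and over the global minimizers of (3).*

## 5 An Explicit Maneuver

For a principal axis maneuver, the minimizer is known and the constant in the exponent can be computed.

### 5.1 Stopping a flat spin

Let $\Pi_0=w_0e_1$ with $w_0>0$, and let $\Pi^d=0$. Let $R^d$ be the attitude reached under the constant control $u_k=-w_0e_1/(b_1T)$.

By (7), every feasible control has $w_0\le h\sum|b_1u_{k,1}+ib_2u_{k,2}|$. Hence $\mathcal J\ge w_0^2/(2b_1^2T)$. Since $b_2<b_1$, equality holds only for the constant control, which is thus the unique global minimizer. Its multipliers are $q=0$ and $l=\kappa^2Ve_1$, where $V=w_0/b_1^2$.

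If the control is held fixed, a perturbation of this trajectory has constant $\delta z$ and $\delta\Pi_1$. Then $\delta\Pi_2=O(T)$ and $\zeta=O(T^2)$. The linearized state equation and the adjoint equation, taken separately, therefore have transition matrices of size $O(T^2)$.

Now linearize the coupled equations (4) and (5), first with $\delta q=0$. Put
$$\delta l_2=\kappa^2V\phi,\qquad\delta z=\kappa Z,\qquad\delta l_3=\kappa^2Y,\qquad\delta m=-\kappa^3X .$$
With $a_k=a_h(w_0(1-k/N))$, these variables satisfy the closed recursion
$$\begin{aligned}\phi^+&=\phi-h\kappa a_kZ,& Y^+&=Y+h\kappa a_kX,\\ Z^+&=Z-h\kappa b_3^2Y^+,& X^+&=X-2h\kappa b_-^2V^2\phi^+ .\end{aligned}\tag{23}$$
Its matrix is $I+h\kappa\mathcal M(a_k,V)+O(h^2\kappa^2)$.

Choose real Jordan coordinates $\xi=(\xi_u,\xi_s)$ that depend smoothly on $a_k$, and let $\gamma_k=\gamma(a_k,V)$. Since $a_{k+1}-a_k=O(h\kappa^2)$,
$$\|\xi_u^+\|=(1+h\kappa\gamma_k)\|\xi_u\|+O(h\kappa^2\|\xi\|),\qquad \|\xi_s^+\|=(1-h\kappa\gamma_k)\|\xi_s\|+O(h\kappa^2\|\xi\|).$$
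We have $Nh\kappa^2=1$ and $h\kappa\sum\gamma_k=\Gamma\sqrt T+O(1)$, where
$$\Gamma=\int_0^1\Big(\frac{|a_h(xw_0)|\,b_3b_-w_0}{\sqrt2\,b_1^2}\Big)^{1/2}dx .$$
All transition matrices of (23) are therefore bounded by $Ce^{\Gamma\sqrt T}$. If the ratio $\|\xi_s\|/\|\xi_u\|$ is initially bounded, it remains bounded and is $O(\kappa)$ at the end. In that case $\|\xi_u\|$ grows by at least $ce^{\Gamma\sqrt T}$.

On an eigenvector of $\mathcal M$ with eigenvalue $\lambda$, we have $X/Z=-\lambda^2/(a_kb_3^2)$. By (20), this is nonzero and purely imaginary. The projection onto $(Z,X)$ is thus injective on both the real stable plane and the real unstable plane.

Take the initial variation $\delta l=\kappa^2e_3$. It corresponds to $(\phi,Z,Y,X)=(0,0,1,0)$, which is outside the stable plane. Hence $\|(Z_N,X_N)\|\ge ce^{\Gamma\sqrt T}$. Since $\Pi_N=0$, the definition of $m$ gives $\delta\Pi_{N,2}=-\kappa X_N/V$, while $\delta\Pi_{N,3}=\kappa Z_N$. Therefore
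$$\Big\|\frac{\partial\Pi_N}{\partial l_0}\Big\|\ge c\sqrt T\,e^{\Gamma\sqrt T}.\tag{24}$$

For a general variation, $\|\delta q\|$ is constant because $q=0$. It adds a forcing term $O(\|\delta q\|)$ to $\delta\dot l$. The components $\delta l_1,\delta\Pi_1,\delta\Pi_2,\eta$ do not feed back into (23), and they are obtained by successive summations. Thus $\|\Phi_{12}\|\le T^Ce^{\Gamma\sqrt T}$.

Finally, the initial variation $\delta l=e_1$ keeps the motion about $e_1$, and its terminal variation is $O(T^2)$. This bounds the smallest singular value of $\Phi_{12}$ from above.

**Theorem 5.** *Along the unique global minimizer of the flat spin maneuver,*
$$\log\|\Phi_{12}\|=\Gamma\sqrt T+O(\log T),\qquad \mathrm{cond}\,\Phi_{12}\ge cT^{-3/2}e^{\Gamma\sqrt T}.$$

### 5.2 Numerical properties

*Newton iteration.* For the flat spin maneuver, let $\mathcal G(\lambda)$ be the terminal residual as a function of $\lambda=(q_0,l_0)$, and let $\lambda_*$ be the optimal value. The usual local convergence analysis [13] uses a ball about $\lambda_*$ on which $\mathcal G$ is defined and
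$$\|D\mathcal G(\lambda_*)^{-1}(D\mathcal G(\lambda)-D\mathcal G(\lambda_*))\|\le\tfrac12 .$$
Let its radius be $\rho$. By the contraction principle, the image of this ball contains $D\mathcal G(\lambda_*)x$ for all $\|x\|<\rho/2$. Since $h\|\Pi_N\|\le\varrho$, inequality (24) forces $\rho\le Ch^{-1}e^{-\Gamma\sqrt T}$. This limits the standard guarantee, although it does not exclude convergence from other initial guesses.

*Multiple shooting.* Let $K\subset\mathcal W$. Divide a maneuver into $n_s$ segments, so that all transition matrices within a segment have norm at most $T^2$. Then $\mathcal S\le T^{2n_s}$, and Theorem 3 gives $n_s\ge c\sqrt T/\log T$. By Theorem 2, segments of duration $c\sqrt T\log T$ meet the requirement. Thus *the least number of segments is of order $\sqrt T/\log T$.*

*Size of the effect.* For $B=\mathrm{diag}[1,0.99,1]$ the cone contains about 10% of all directions of $\Pi_0$. For $B=\mathrm{diag}[1,0.9,1]$ it contains about 32%. As $h\to0$, the flat spin maneuver makes $n_r=w_0T/(4\pi J_1)$ revolutions, and
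$$\Gamma^2T=2\pi n_r\Big|\frac{J_1}{J_3}-1\Big|\,\frac{b_3}{b_1}\sqrt{1-\frac{b_2^2}{b_1^2}} .$$
For a slender body with $J_1=10J_3$ and $B=\mathrm{diag}[1,0.8,1]$, the leading factor $e^{\Gamma\sqrt T}$ exceeds $2^{52}$ at 39 revolutions.

## 6 Conclusions

Neutral stability and geometrically exact integration do not give a polynomial bound on shooting sensitivities. For the detumbling of a free, axially symmetric, nonspherical body with unequal transverse gains, the worst growth along global minimizers is $\exp(\Theta(\sqrt T))$. Off the symmetry axis, this growth occurs exactly when the initial momentum lies in $\mathcal W$. It is not removed by reducing the step size.

These results are compatible with the computations in [1], which concern short maneuvers with equal gains. The constant in the exponent has been determined only for the flat spin maneuver. Bodies in a potential field are not treated.

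## Appendix

We derive (19) and (22). In the coordinates of Section 4.2, equation (16) gives
$$H_0=\kappa^3(\Theta\alpha r-X\beta),$$
$$H_1=-\frac{\kappa^4}2\Big\{V^2\Big(1-\frac{z^2}{r^2}\Big)g(\psi)+b_3^2\Big(Y+\frac{Vz}r\Big)^2\Big\}+\kappa^5H_2 .$$
The function $H_2$ of $(r,z,\theta,\psi,n,V,Y,\Theta,X,P)$ is periodic in $\theta$. On the regions considered, it is bounded together with its derivatives, uniformly in $\kappa$.

Use the time $s=\kappa t$, and denote $d/ds$ by a prime. Each of the two flows acts for time $h\kappa$. Each of the pairs
$$(r/\kappa,V),\quad(Z,Y),\quad(\theta,\Theta),\quad(\psi,X),\quad(n,P)$$
obeys Hamilton's equations with Hamiltonian $\kappa^{-4}H_0$ during the drift, and $\kappa^{-4}H_1$ during the impulse.

**Derivative near the resonance.** On a slightly enlarged box (17), substitute $z=\kappa Z$. Recall that $\alpha$ is even in $z$ and $\beta$ is odd. Let $\omega(r)$ be the value of $\alpha r$ at $z=0$. The nonzero components of the drift are
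$$\psi'=-a_h(r)Z+O(\kappa),\qquad Y'=a_h(r)X+O(\kappa),$$
$$\theta'=\kappa^{-1}\omega(r)+O(\kappa),\qquad V'=-\Theta\,\partial_r\omega+O(\kappa).$$
For the impulse,
$$Z'=-b_3^2Y+O(\kappa),\qquad X'=-b_-^2V^2\sin2\psi+O(\kappa),\qquad r'=-\kappa Vg(\psi)+O(\kappa^2),$$
and all other components are $O(\kappa)$. The remainders keep their orders after differentiation in $(r,Z,\theta,\psi,n,V,Y,\Theta,X,P)$.

Passing to (18) multiplies each Jacobian entry by the weight of its row and divides it by the weight of its column. The resulting orders are as follows.

| Entry | Before weighting | After weighting |
|---|---|---|
| $O(\kappa)$ remainders, outside row $r$ | $O(\kappa)$ | $O(\kappa^{1/6})$ |
| Row $r$, outside column $\theta$ | $O(\kappa)$ | $O(\kappa^{1/3})$ |
| Row $r$, column $\theta$ | $O(\kappa^2)$ | $O(\kappa^{2/3})$ |
| Row $\theta$, column $r$ | $O(\kappa^{-1})$ | $O(\kappa^{1/3})$ |
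| Rows $\psi,Y,V$, column $r$ | $O(1)$ | $O(\kappa^{2/3})$ |
| Row $V$, column $\Theta$ | $O(1)$ | $O(\kappa^{1/6})$ |
| Row $X$, column $V$ | $O(\epsilon+\kappa)$ | $O(\epsilon+\kappa)$ |

The four remaining entries are those of $\mathcal M(a,V_*)$, up to $O(\epsilon+h^2+\kappa)$. Both weighted Jacobians are bounded, uniformly in $\theta$. The derivative of the composed step is therefore $I$ plus the sum of their integrals along the two flows, with error $O(h^2\kappa^2)$. This is (19).

**Derivative away from the resonance.** Use the four groups of Section 4.4. Differentiating a smooth function of $(r,z)$ with respect to $(r/\kappa,Z)$ gains a factor $\kappa$. The drift is
$$\theta'=\frac{\alpha r}\kappa,\qquad\psi'=-\frac\beta\kappa,\qquad (V,Y)'=-\nabla_{(r,z)}(\Theta\alpha r-X\beta).$$
Up to $O(\kappa)$, its Jacobian maps the first group to the second and the third group to the fourth.

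Up to remainders that are $O(\kappa)$ together with their derivatives, the nonzero components of the impulse are
$$(r/\kappa)'=-V\Big(1-\frac{z^2}{r^2}\Big)g(\psi)-b_3^2\frac zr\Big(Y+\frac{Vz}r\Big),$$
$$Z'=-b_3^2\Big(Y+\frac{Vz}r\Big),\qquad X'=-b_-^2V^2\Big(1-\frac{z^2}{r^2}\Big)\sin2\psi .$$
The derivatives of the first two components with respect to $(V,Y)$ map the second group to the third. Together with the drift terms, they form $U_k$.

The only other entries that are not $O(\kappa)$ are $\partial_\psi(r/\kappa)'$, $\partial_\psi X'$ and $\partial_VX'$. Each is $\sin2\psi$ or $\cos2\psi$ times a smooth function of $(V,r,z)$, and these three variables change by $O(h\kappa)$ per step. These entries form $\mathrm{Re}(G_ke^{2i\psi_{k+1}})$, which gives (22).
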